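\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mufo}{\mu^{\downarrow}_{\mathrm{d}\omega}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Dat}{\mathbb{D}}
\newcommand{\X}{\mathord{\mathsf{X}}}
\newcommand{\Down}{\mathord{\downarrow}}
\newcommand{\Up}{\mathord{\uparrow}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\mv}[2]{\langle #1\rangle_{#2}\,}
\newcommand{\smax}{\sigma_{\max}}

\title{The Alternation Hierarchy of Future-Time Mu-Calculus\\
with the Freeze Quantifier on Infinite Data Words}
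\author{Claude}
\date{Autonomous unpublished manuscript}
\renewcommand{\abstractname}{Summary}

\begin{document}
\maketitle

\begin{abstract}
Temporal logics with the freeze quantifier are usually defined without
alternation between least and greatest fixed points. Takata et al.\ lifted
this restriction in order to capture B\"uchi register automata (RA).
In this paper, we determine the alternation hierarchy of guarded future-time
$\mu$-calculus with the freeze quantifier, that is, of one-way alternating
parity RA, on infinite data words. Our main theorem is that the hierarchy
collapses to the B\"uchi level on \emph{narrow} words, a class that contains
all words with finitely many data values and all words of finite tree-width.
The transformation adds registers, but needs no bound on the number of values
or on the tree-width. In particular, alternating B\"uchi RA are closed under
complement on narrow words. We prove that the hierarchy does not collapse to
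the alternation-free level, even on periodic words. On arbitrary words it is
strict, and already a B\"uchi RA with one register may have no
alternation-free equivalent.
\end{abstract}

\section{Introduction}

Register automata (RA)~\cite{KF94} store data values from an infinite domain
and compare them with later inputs. In temporal logic the same role is played
by the freeze quantifier. The standard fixed point formalisms with this
quantifier, namely the $\mu$-calculus of Jurdzi\'nski and Lazi\'c~\cite{JL07}
and the weak alternating RA of Demri and Lazi\'c~\cite{DL09}, are
\emph{alternation-free}: they forbid mutual recursion between a least and a
greatest fixed point. Takata, Onishi, Senda and Seki~\cite{TOSS24} made a
different choice. Their $\mufo$-calculus has two kinds of variables with
arbitrary dependencies, and with conjunction restricted it captures exactly
B\"uchi RA.

Over a finite alphabet this choice does not affect expressive power, because
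alternation-free formulas define all $\omega$-regular languages (see
\cite{KV01}). Over data words it raises two questions. Do the dependencies
allowed in~\cite{TOSS24} add power? And once conjunction is unrestricted, does
deeper nesting of fixed points add still more?

In this paper, we answer both questions for the guarded future-time calculus.
The answer depends on how much data a word carries from its past into its
future. We measure this by the notion of a \emph{$c$-narrow} word, and call a
word \emph{narrow} if it is $c$-narrow for some~$c$. Ultimately periodic words,
words of finite tree-width, and runs of register pushdown systems with fresh
inputs are all narrow.
\begin{enumerate}
\item On narrow words, every formula is effectively equivalent to one formula
of the B\"uchi level, with more registers (Theorem~\ref{th:collapse}). Thus two
kinds of variables, together with conjunction, are expressively complete and
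closed under negation on these words.
\item For each fixed $c$, alternation-free formulas suffice on $c$-narrow
words. They do not suffice on all narrow words, or even on periodic words, with
any number of registers (Theorem~\ref{th:periodic}).
\item If the number of data values may tend to infinity, however slowly, then
the hierarchy is strict, and $\mufo$-calculus is not contained in the
alternation-free calculus (Theorem~\ref{th:strict}).
\end{enumerate}

The closest earlier results concern structures without data. The alternation
hierarchy is strict on trees~\cite{Bra98,Arn99}, and our third result adapts
Arnold's diagonal argument. The hierarchy collapses on words by the ranking
method of Kupferman and Vardi~\cite{KV98,KV01}, and on graphs whose
connectivity is limited by a fixed bound~\cite{GKL14,LB20}. These constructions
depend on the bound. The ranking method, for instance, keeps in the finite
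control a rank that may be as large as the number of configurations at one
position. It underlies our result for fixed~$c$.

The main difficulty in Theorem~\ref{th:collapse} is that no bound is given, so
that a rank does not fit in the finite control. We represent a rank by
\emph{another configuration of that rank}, and keep this configuration in
registers. The idea comes from Moschovakis's stage comparison
theorem~\cite{Mos74} and from Immerman's use of it to complement least fixed
points on finite structures~\cite{Imm86}. Those arguments quantify over a
structure and hold an element fixed as a parameter. A one-way automaton can do
neither: it cannot guess data values, and all its configurations must advance
with the input. We show how to find a representative of a rank, and how to
carry it forward indefinitely, using only comparisons between lower ranks.

\section{Preliminaries}

Let $\Nat=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. We take a finite set $\At$
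of atomic propositions, which may vary between examples, and a countably
infinite set $\Dat$ of data values with a distinguished element~$\bot$. A
\emph{data word} is an infinite sequence $w=(b_1,d_1)(b_2,d_2)\ldots$ with
$b_i\subseteq\At$ and $d_i\in\Dat$. An \emph{assignment} to $k$ registers is a
tuple $\theta\in\Dat^k$. For $R\subseteq[k]$, we write $\theta[R\leftarrow d]$
for the result of storing $d$ in the registers of~$R$.

Parity games are played by Eve and Adam. Eve wins an infinite play if the
greatest priority that occurs infinitely often is even. Such games are
determined~\cite{Zie98}.

\begin{definition}\label{def:narrow}
A data word is \emph{$c$-narrow} if for every $t\in\Nat$ there is a finite set
$I\supseteq[t]$ of positions such that $I$ is a union of at most $c$ intervals,
and at most $c$ data values occur both inside and outside~$I$. It is
\emph{narrow} if it is $c$-narrow for some~$c$.
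\end{definition}

A word with finitely many data values is narrow. So is the word read in a run
of a pushdown system with registers, provided that each input value is either
in a register or new to the run (cf.~\cite{BCGN12}). Indeed, there are
infinitely many moments after which the stack never becomes lower, and the only
old values that can be read after such a moment are those in the registers and
in the top stack frame.

The \emph{graph} of $w$ has the positions as vertices. Its edges join
consecutive positions, and consecutive occurrences of the same data value.

\begin{lemma}
If the graph of $w$ has tree-width less than $n$, then $w$ is $4n$-narrow.
\end{lemma}
\begin{proof}
Take a tree decomposition with bags $B_z$ of size at most~$n$. After the
removal of $B_z$, one component $C_z$ of the graph contains all but finitely
many positions. The bags meeting $C_z$ lie in a single component of the tree
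minus~$z$. Draw an arrow from $z$ to its neighbor in that component. No two
arrows are opposite, since any two sets $C_z$ intersect.

Given $t$, take a finite subtree whose bags cover~$[t]$. By following arrows we
find a node $z$ of the subtree whose arrow leaves it. The complement $I$ of
$C_z$ is finite and contains~$[t]$. Every edge leaving $I$ has an endpoint in
$B_z$ and all degrees are at most~$4$, so there are at most $4n$ such edges.
Their number bounds both the number of maximal intervals of $I$ and the number
of values occurring on both sides.
\end{proof}

\section{$\mu$-calculus with the freeze quantifier}

\begin{definition}
\emph{Formulas} $\psi$ and \emph{literals} $\phi$ over a finite set $\Var$ of
variables and $k$ registers are given by
\begin{align*}
\psi&::=\phi\mid\psi\lor\psi\mid\psi\land\psi\mid\Down_R\X V, &
\phi&::=\mathtt{tt}\mid\mathtt{ff}\mid p\mid\neg p\mid\Up_r\mid\neg\Up_r,
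\end{align*}
where $V\in\Var$, $p\in\At$, $R\subseteq[k]$ and $r\in[k]$. A \emph{system}
$\sigma$ gives each variable $V$ a formula $\sigma(V)$ and a non-negative
integer \emph{priority}, and designates a main variable~$V_0$.
\end{definition}

We abbreviate $\Down_\emptyset\X$ to $\X$ and $\Down_{\{r\}}$ to $\Down_r$.
Systems are guarded, in that every variable occurs under~$\X$, and have no past
operators. They are the same as one-way alternating parity RA.

The semantics is a game on triples $(\psi,i,\theta)$. Eve chooses at
disjunctions and Adam at conjunctions. From $(\Down_R\X V,i,\theta)$ the play
moves to $(\sigma(V),i+1,\theta[R\leftarrow d_i])$ and sees the priority
of~$V$. At a literal the play ends, and Eve wins if the literal is true. Here
$p$ means $p\in b_i$ and $\Up_r$ means $\theta(r)=d_i$. Let $L(\sigma)$ be the
set of words on which Eve wins from $(\sigma(V_0),1,\bot^k)$. The \emph{dual}
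system negates literals, exchanges $\lor$ with $\land$, and adds one to all
priorities. It defines the complement of $L(\sigma)$.

\begin{definition}
A system is $\Sigma_n$ (resp.\ $\Pi_n$) if its priorities lie among $n$
consecutive integers of which the greatest is odd (resp.\ even). It is
\emph{alternation-free} if variables that depend on each other, directly or
indirectly, have equal priorities.
\end{definition}

The $\Pi_2$ systems are the alternating B\"uchi RA. We may take their
priorities to be $1$ and~$2$, with priority $2$ playing the part of the
$\omega$-variables of~\cite{TOSS24}. A \emph{B\"uchi RA} is a $\Pi_2$ system in
which every $\sigma(V)$ is a disjunction of formulas
$\phi_1\land\cdots\land\phi_m\land\Down_R\X V'$. By
\cite[Theorems 1 and~2]{TOSS24}, B\"uchi RA and $\mufo$-calculus define the same
languages. In an alternation-free system only the parities of the priorities
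matter, so it can be regarded as both $\Sigma_2$ and~$\Pi_2$.

\begin{example}\label{ex:max}
Let $\smax$ be the following one-register system, where $\bar V_1$ has priority
$2$ and the other variables have priority~$1$:
\begin{align*}
V_0&=\Down_1\X V_1,\\
V_1&=(\Up_1\land p\land\X V_2)\lor\X V_1, &
V_2&=q\lor\bigl((p\lor\Down_1\X\bar V_1)\land\X V_2\bigr),\\
\bar V_1&=(\neg\Up_1\lor\neg p\lor\X\bar V_2)\land\X\bar V_1, &
\bar V_2&=\neg q\land\bigl((\neg p\land\Down_1\X V_1)\lor\X\bar V_2\bigr).
\end{align*}
Fix distinct values $z_0,\ldots,z_{n-1}$ other than~$\bot$. For $0\le a<2^n$,
the block $\langle a\rangle$ lists $z_0,\ldots,z_{n-1}$, with $p$ holding at
$z_j$ iff bit $j$ of $a$ is~$1$, and ends with the letter $(\{q\},\bot)$. Bit
$0$ is the least significant, and $q$ holds nowhere else. Consider a word
$(\langle a_1\rangle\cdots\langle a_l\rangle)^\omega$ and let
$a=\max_i a_i$.

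With $z_j$ in the register, at any position, $V_1$ holds iff bit $j$ of $a$
is~$1$, and $\bar V_1$ holds iff it is~$0$. This follows by downward induction
on~$j$. Just after bit $j$ of a block $\langle a'\rangle$, the variable $V_2$
says that every higher bit that is $0$ in $a'$ is $0$ in~$a$. As $a'\le a$,
this means that $a'$ and $a$ agree above bit~$j$. The variable $\bar V_2$ says
the opposite. Hence $V_1$ says that some block agreeing with $a$ above bit $j$
has a $1$ at bit~$j$, and $\bar V_1$ says the opposite. In particular, the word
is in $L(\smax)$ iff $a$ is odd.
\end{example}

\section{Arenas and token automata}

\begin{definition}
An \emph{$h$-arena} $G$ is a set of vertices divided into non-empty levels
$0,1,2,\ldots$\,. Each vertex $v$ has two successors $v0,v1$ on the next level,
which may be equal. Its \emph{label} consists of an owner (Eve or Adam) and a
priority in $\{-1,0,\ldots,h\}$. The successors of a vertex of priority $-1$
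must have priority~$-1$.
\end{definition}

We regard an arena as a parity game. To \emph{add sinks} is to add two infinite
paths owned by Eve, each with one vertex per level. The sinks for Eve have
priority $0$, and the sinks for Adam have priority~$-1$.

Let $\sigma$ be a system with priorities at most~$h$. Its game on $w$ gives an
$h$-arena $G(\sigma,w)$ as follows. Using $\psi\equiv\psi\lor\psi$, make all
$\sigma(V)$ complete binary trees of the same depth~$\delta$, with literals and
formulas $\Down_R\X V'$ as leaves. For a node $\psi$ at depth $s$ in
$\sigma(V)$, the vertex $(\psi,i,\theta)$ has the priority of $V$ and lies on
level $(\delta+1)(i-1)+s$. Adam owns the conjunctions and Eve owns the rest. We
add sinks, and let each literal lead to a sink for the player who wins there.
Finally, in a vertex $(\psi,i,\theta)$ we identify all values that do not occur
from position $i$ onwards with a single symbol~$*$. This does not affect any
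later comparison.

\begin{definition}
A \emph{rule} consists of a finite set $\Lambda$ and a function $F$ that maps a
label and two elements of $\Lambda$ to an element of~$\Lambda$. A
\emph{solution} of $F$ in $G$ is a map $\lambda:G\to\Lambda$ with
$\lambda(v)=F(\mathrm{label}(v),\lambda(v0),\lambda(v1))$ for all~$v$. Given a
function $\gamma$ from rules to $\Nat$, we call $G$ \emph{$\gamma$-finitary} if
every rule $F$ has at most $\gamma(F)$ solutions. It is \emph{finitary} if this
holds for some~$\gamma$.
\end{definition}

\begin{lemma}\label{lem:finitary}
For all $\sigma$ and $c$ there is $\gamma$ such that $G(\sigma,w)$ is
$\gamma$-finitary for every $c$-narrow word~$w$.
\end{lemma}
\begin{proof}
Fix a rule~$F$. By ``bounded'' we mean bounded in terms of $\sigma$, $c$
and~$F$. For a solution $\lambda$ and $\theta\in(\Dat\cup\{*\})^k$, let
$\lambda_i(\theta)$ be the tuple of the values of $\lambda$ at the vertices
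$(\sigma(V),i,\theta)$, $V\in\Var$, and at the two sinks on their level.
Applying the rule $\delta+1$ times gives:
\begin{quote}
$(\dagger)$\quad $\lambda_i(\theta)$ is a fixed function of $b_i$, the set
$\{r\mid\theta(r)=d_i\}$, and the tuples
$\lambda_{i+1}(\theta[R\leftarrow d_i])$ for $R\subseteq[k]$.
\end{quote}

Take finitely many distinct solutions. We must bound their number. Solutions
that differ on one level differ on all later levels. So there are a position
$i_0$ and finitely many assignments on which the maps $\lambda_{i_0}$ are
pairwise distinguished. We may assume that each entry of these assignments is
$*$ or occurs in~$w$. Choose $t\ge i_0$ so that the latter entries all occur in
the first $t$ positions, and take $I$ as in Definition~\ref{def:narrow}. Let
$A$ consist of $*$ and the values occurring in~$I$. Call a value \emph{shared}
if it occurs both inside and outside~$I$, and \emph{foreign} if it is not
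in~$A$.

Let $\beta$ assign foreign values to some of the registers. The \emph{column}
$\lambda_i^\beta$ is the function $\alpha\mapsto\lambda_i(\alpha\cup\beta)$,
where $\alpha$ assigns elements of $A$ to the remaining registers. Let
$\mathcal F_i$ be the set of all columns $\lambda_i^\beta$, over all solutions
$\lambda$ and all~$\beta$. Our solutions have distinct columns
$\lambda_{i_0}^{\emptyset}$, so it suffices to bound $|\mathcal F_{i_0}|$.

For $i=\max I+1$, all non-shared elements of $A$ are identified with~$*$, and
hence $|\mathcal F_i|$ is bounded. We go back to $i_0$ over at most $2c$
intervals $[i,j)$, each contained in $I$ or disjoint from it. In both cases we
show that a bound on $|\mathcal F_j|$ gives a bound on $|\mathcal F_i|$.

(i) Let $[i,j)\subseteq I$. No foreign value is read in this interval. By
$(\dagger)$, the column $\lambda_i^\beta$ is therefore determined by the columns
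$\lambda_j^{\beta'}$ for the restrictions $\beta'$ of $\beta$, in a way that
depends only on the domain of~$\beta$. Hence
$|\mathcal F_i|\le2^k|\mathcal F_j|^{2^k}$.

(ii) Let $[i,j)\cap I=\emptyset$. Every value read is shared or foreign. A
\emph{modification} $m$ of a partial assignment says, for each register, whether
it is left as it is, made undefined, or given a specified shared value. There
are at most $(c+2)^k$ modifications. Write $\alpha\sim\alpha'$ if they have the
same domain, have the same shared values in the same registers, and satisfy
$f(m\alpha)=f(m\alpha')$ for all $m$ and all $f\in\mathcal F_j$ defined at
$m\alpha$. This equivalence has a bounded number of classes.

Let $\alpha\sim\alpha'$, and apply the same updates by shared or foreign values
to $\alpha\cup\beta$ and to $\alpha'\cup\beta$. The two results agree in all
comparisons with such values, and $\lambda_j$ takes the same value on them. By
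$(\dagger)$, $\lambda_i(\alpha\cup\beta)=\lambda_i(\alpha'\cup\beta)$. Thus
every column in $\mathcal F_i$ is constant on the classes of~$\sim$, and
$|\mathcal F_i|$ is bounded.
\end{proof}

We next define automata that move several tokens through an arena, keeping all
of them on the same level.

\begin{definition}
An \emph{$r$-token automaton} has finitely many states. Each state is
\emph{safe} or \emph{unsafe} and has an arity in~$[r]$. The initial state has
arity~$1$. Each state has an equation $q(x_1,\ldots,x_n)=\chi$, where $\chi$ is
built with $\lor$ and $\land$ from
\begin{itemize}
\item \emph{tests}: true, false, or conditions on the label of some $x_i$;
\item \emph{calls} $q'(x_{i_1},\ldots,x_{i_m})$;
\item \emph{steps} $q'(x_{i_1}e_1,\ldots,x_{i_m}e_m)$ with
$e_1,\ldots,e_m\in\{0,1\}$.
\end{itemize}
Arguments may be repeated or omitted. No cycle of states may consist of calls
only. The automaton is \emph{weak} if no cycle contains both a safe and an
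unsafe state.
\end{definition}

On an arena, the equations define a game in which Prover resolves $\lor$ and
Refuter resolves~$\land$. Prover wins at a test iff it is true. She wins an
infinite play iff unsafe states occur only finitely often. The automaton
\emph{accepts} $v$ if Prover wins from $q_0(v)$, where $q_0$ is initial. For a
player $P$ of the arena, we use the abbreviation
\[
\mv{P}{x,e}\chi(e)\;:=\;
\bigl(P\text{ owns }x\land(\chi(0)\lor\chi(1))\bigr)\lor
\bigl(P\text{ does not own }x\land\chi(0)\land\chi(1)\bigr).
\]
Thus Prover moves $x$ on behalf of $P$, and Refuter on behalf of the opponent.

\begin{lemma}\label{lem:translate}
From a $k$-register system $\sigma$ and an $r$-token automaton $T$, one can
construct a $\Sigma_2$ system with $rk$ registers that holds on $w$ iff $T$
accepts the vertex $(\sigma(V_0),1,\bot^k)$ of $G(\sigma,w)$. If $T$ is weak,
the system is alternation-free.
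\end{lemma}
\begin{proof}
The new system simulates $\delta+1$ steps of $T$ at each position. A variable
records a state of $T$, a flag, and the location of each token. A location is
either a kind of sink, or a variable of $\sigma$ with a map $[k]\to[rk]$ telling
where the entries of its assignment are stored. Copying a token copies this map.

To obtain the formula of a variable, unfold the equations of $T$ until
$\delta+1$ steps have been made. The unfolding is finite because there is no
cycle of calls. Labels are known from the locations, so tests become
$\mathtt{tt}$ or $\mathtt{ff}$. The last step moves each token from a leaf or a
sink. For tokens on literals we distinguish cases according to the truth of
these literals. The step then becomes $\Down_R\X V'$, where $V'$ records the new
state and locations. If no token stores the current value, $R$ is empty.
Otherwise at most $rk-1$ registers are still needed for old entries, and $R$
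consists of one of the others.

The flag of $V'$ is $1$ if this branch of the unfolding passed an unsafe state
and $0$ if not, and it serves as the priority of~$V'$. The two games then have
the same winner. A cycle of variables gives a cycle of states. So if $T$ is
weak, all flags on a cycle of variables are equal.
\end{proof}

\section{Transformation from $\mu$-calculus into alternating B\"uchi RA}

\begin{theorem}\label{th:collapse}
Let $\sigma$ be a system with $k$ registers and priorities at most~$h$.
\begin{enumerate}
\item[(a)] One can construct a $\Sigma_2$ system $\sigma^-$ and a $\Pi_2$ system
$\sigma^+$, each with $(h+2)k$ registers, such that
$L(\sigma^-)\subseteq L(\sigma)\subseteq L(\sigma^+)$ and the three languages
contain the same narrow words.
\item[(b)] For each $c$, some alternation-free system with $k$ registers agrees
with $\sigma$ on all $c$-narrow words.
\end{enumerate}
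\end{theorem}

Theorem~\ref{th:collapse} follows from Lemmas~\ref{lem:finitary}
and~\ref{lem:translate} and the next lemma. In part~(a), the automaton for Eve
gives $\sigma^-$, and the automaton for Adam gives the dual of~$\sigma^+$.

\begin{lemma}\label{lem:main}
Let $h\ge0$ and choose one of the two players.
\begin{enumerate}
\item[(a)] One can construct an $(h+2)$-token automaton that accepts, in any
$h$-arena, only vertices won by this player, and accepts all of them if the
arena is finitary.
\item[(b)] For each $\gamma$, some weak $1$-token automaton accepts exactly the
vertices won by this player in every $\gamma$-finitary $h$-arena.
\end{enumerate}
\end{lemma}

The rest of this section proves Lemma~\ref{lem:main} by induction on~$h$. For
$h=0$, both parts hold with the equations
\begin{align*}
T_{\mathrm{Eve}}(x)&=(x\text{ has priority }0)\land
  \mv{\mathrm{Eve}}{x,e}T_{\mathrm{Eve}}(xe)&&\text{(safe)},\\
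T_{\mathrm{Adam}}(x)&=(x\text{ has priority }{-1})\lor
  \mv{\mathrm{Adam}}{x,e}T_{\mathrm{Adam}}(xe)&&\text{(unsafe)}.
\end{align*}
From now on let $h\ge1$. Let $P$ be the player who wins when $h$ occurs
infinitely often, and $O$ the opponent. Let $G$ be an $h$-arena and $W$ the set
of vertices won by~$P$.

\subsection{Ranks}

For $Z\subseteq G$, let $\Pre(Z)$ be the set of vertices from which $P$ can
ensure that the next vertex is in~$Z$. We form an $(h-1)$-arena $G[Z]$ by adding
new sinks and changing every vertex $v$ of priority $h$ as follows. It gets
priority~$0$, and both its edges lead to a sink for $P$ if $v\in Z$, and to a
sink for $O$ otherwise. Define
\begin{align*}
U(Z)&=\{v\in G\mid P\text{ wins from }v\text{ in }G[Z]\},\\
\Phi(Z)&=\{v\in G\mid P\text{ can keep the play from $v$ in $G$ inside $U(Z)$
forever}\},
\end{align*}
and let $Z_0=G$ and $Z_{j+1}=\Phi(Z_j)$. Note that
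$\Phi(Z)=U(Z)\cap\Pre(\Phi(Z))$.

\begin{lemma}\label{lem:stages}
The following hold for every $j\ge0$.
\begin{enumerate}
\item[(a)] $Z_j\supseteq Z_{j+1}\supseteq W$ and $\Pre(Z_j)=Z_j$.
\item[(b)] If $Y\subseteq G$ is closed under successors and
$Z_j\cap Y\subseteq Z_{j+1}$, then $Z_j\cap Y\subseteq W$.
\item[(c)] If $G$ is $\gamma$-finitary, then $Z_n=W$ and $G[Z_j]$ is
$\gamma'$-finitary, where $n\ge1$ and $\gamma'$ depend only on $\gamma$ and~$h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The map $\Phi$ is monotone. A winning strategy of $P$ keeps the play in~$W$,
so $W\subseteq U(W)$ and $W\subseteq\Phi(W)$. This gives the inclusions. The
equality is clear for $j=0$. Assume it for~$j$. Since
$Z_{j+1}=U(Z_j)\cap\Pre(Z_{j+1})$, it suffices to show that each
$v\in\Pre(Z_{j+1})$ lies in $U(Z_j)$. If $v$ has priority~$h$, this follows from
$v\in\Pre(Z_j)=Z_j$. Otherwise $v$ keeps its edges in $G[Z_j]$, and it follows
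from $v\in\Pre(U(Z_j))$.

(b) We have $Z_j\cap Y\subseteq U(Z_j)$. From a vertex of $U(Z_j)\cap Y$, let
$P$ follow a winning strategy of $G[Z_j]$ until a vertex $v$ of priority $h$ is
met. Then $v\in Z_j\cap Y\subseteq\Phi(Z_j)$. So $P$ can ensure that the next
vertex in $G$ is again in $U(Z_j)\cap Y$, and start afresh. If this happens
infinitely often, $P$ wins by priority~$h$. Otherwise $P$ wins by the last
strategy adopted.

(c) By (a), the characteristic functions of all the $Z_j$ are solutions of a
single rule~$F_0$. Put $n=\gamma(F_0)$. Then $Z_i=Z_{i+1}$ for some $i<n$, and
(b) with $Y=G$ gives $Z_n=W$.

Let $\lambda$ be a solution of a rule $F$ in $G[Z_j]$. Map each $v\in G$ to the
quadruple consisting of $\lambda(v)$, the truth value of $v\in Z_j$, and the
values of $\lambda$ at the two new sinks on the level of~$v$. This quadruple is
determined by the label of $v$ and the quadruples of its successors in~$G$. So
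the new map solves a rule $F'$ in $G$ that depends only on $F$ and~$h$. It
determines $\lambda$, and we may take $\gamma'(F)=\gamma(F')$.
\end{proof}

The \emph{rank} $\rk v$ is the greatest $j$ with $v\in Z_j$, or $\infty$ if
there is no greatest one. By Lemma~\ref{lem:stages}(a), $O$ wins from every
vertex of finite rank, and
\begin{equation}\label{eq:minmax}
\rk v=\begin{cases}
\max(\rk v0,\rk v1)&\text{if $P$ owns $v$},\\
\min(\rk v0,\rk v1)&\text{if $O$ owns $v$}.
\end{cases}
\end{equation}
Let $\cone(v)$ be the set of vertices reachable from~$v$, including~$v$. By
Lemma~\ref{lem:stages}(b),
\begin{equation}\label{eq:gap}
\text{if $Z_j\cap\cone(v)\not\subseteq W$, then $\cone(v)$ contains a vertex of
rank $j$.}
\end{equation}

\subsection{Computing one stage from an oracle}

An \emph{oracle automaton} is a token automaton that may also test $x\in Z$ and
$x\notin Z$, for a given set $Z\subseteq G$.

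An oracle automaton on $G$ can simulate a token automaton on $G[Z]$ with the
same number of tokens. Its state records, for each token, whether the token
stands for itself or for one of the two new sinks on its level. Label tests are
translated accordingly. Each step is preceded by a case distinction on which
tokens have priority $h$ and which lie in~$Z$, and this determines the new
record. States inherit their safety, so weakness is preserved.

Let $U^+$ and $U^-$ be the initial states of the simulations of the automata for
$P$ and for $O$ given by the induction hypothesis. Add the equations
\begin{align*}
S^+(x)&=U^+(x)\land\mv{P}{x,e}S^+(xe)&&\text{(safe)},\\
S^-(x)&=U^-(x)\lor\mv{O}{x,e}S^-(xe)&&\text{(unsafe)}.
\end{align*}
Take $Z=Z_j$. If Prover wins from $S^+(x)$, then $P$ can stay in $U(Z_j)$
forever, so $x\in Z_{j+1}$. If she wins from $S^-(x)$, then $O$ can force a
visit outside $U(Z_j)$, so $x\notin Z_{j+1}$. Both converses hold when the
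simulated automata accept exactly the winning regions of $G[Z_j]$.

\begin{proof}[Proof of Lemma~\ref{lem:main}(b)]
Take $n$ and $\gamma'$ from Lemma~\ref{lem:stages}(c), and build $S^\pm$ from
the weak $1$-token automata for $h-1$ and~$\gamma'$. Make $n$ copies of the
result. In the first copy, answer the oracle tests for $Z=G$. In copy $j+1$,
replace $x\in Z$ and $x\notin Z$ by calls to $S^+(x)$ and $S^-(x)$ of copy~$j$.
By induction, the states $S^\pm$ of copy $j$ accept $Z_j$ and its complement.
The whole automaton is weak, and $Z_n=W$.
\end{proof}

For part~(a), build $S^\pm$ from the $(h+1)$-token automata for $h-1$, and add
the following states, of which only $K$ is safe:
\begin{align*}
C_0(y,x)&=S^-(y)\land x\in Z, &
C(x)&=x\in Z\land K(x),\\
C_1(y,x)&=S^-(y)\land S^+(x), &
K(x)&=\bigl(x\notin Z\lor S^+(x)\bigr)\land K(x0)\land K(x1).
\end{align*}
We call all states introduced so far \emph{oracle states}. Their arities are at
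most $h+1$. The properties of $S^\pm$, together with
Lemma~\ref{lem:stages}(c), give the following.

\begin{lemma}\label{lem:oracle}
Let $Z=Z_j$ and $s\in\{0,1\}$. If Prover wins from $C_s(y,x)$, then
$\rk y\le j$ and $\rk x\ge j+s$. If she wins from $C(x)$, then $x\in Z_j$ and
$Z_j\cap\cone(x)\subseteq Z_{j+1}$. Both converses hold if $G$ is finitary.
\qed
\end{lemma}

\subsection{Replacing the oracle by a token}

We introduce two states $R_0$ and $R_1$, whose equations are given below. A
position $R_s(y,x)$ is called a \emph{claim}, and $\rk y$ is its \emph{rank}.
The claim is \emph{true} if $\rk y<\infty$ and $\rk y+s\le\rk x$. Through these
claims, a token $u$ of rank $j$ will represent the set $Z_{j+1}$.

Each oracle state $q$ gets two copies, which inherit its safety. The copies
$q^\flat$ answer the oracle tests for $Z=Z_0$, so that $x\in Z$ is always true.
The copies $q^\sharp$ have an additional argument~$u$, which is passed on in
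calls. Their equations are changed as follows.
\begin{itemize}
\item A test $x\in Z$ becomes the call $R_1(u,x)$, and $x\notin Z$ becomes the
call $R_0(x,u)$.
\item A step $q'(\vec y\,)$ becomes
$\bigvee_{g\in\{0,1\}}\bigl(q'^{\sharp}(\vec y,ug)\land\mathrm{Opt}_g(u)\bigr)$.
Here, with $\bar g=1-g$, we use the abbreviation
\[
\mathrm{Opt}_g(u):=\bigl(P\text{ owns }u\land R_0(u\bar g,ug)\bigr)\lor
\bigl(O\text{ owns }u\land R_0(ug,u\bar g)\bigr).
\]
\end{itemize}
The final automaton consists of these copies and of the following states, all
unsafe, where $s\in\{0,1\}$:
\begin{align*}
R_s(y,x)&=M_s(y,x,y),\\
M_s(y,x,u)&=\mv{O}{y,e}\mv{P}{x,e'}\textstyle\bigvee_{g\in\{0,1\}}
 \bigl(M_s(ye,xe',ug)\lor E_s(ye,xe',ug)\bigr),\\
E_s(y,x,u)&=C_s^\flat(y,x)\lor\bigl(R_0(u,u)\land C_s^\sharp(y,x,u)\bigr),
\\[\medskipamount]
T_O(x)&=R_0(x,x),\qquad T_P(x)=M(x,x),\\
M(x,u)&=\mv{P}{x,e}\textstyle\bigvee_{g\in\{0,1\}}
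 \bigl(M(xe,ug)\lor E(xe,ug)\bigr),\\
E(x,u)&=C^\flat(x)\lor\bigl(R_0(u,u)\land C^\sharp(x,u)\bigr).
\end{align*}
In $M_s$ and $M$, Prover steers $u$ in search of a suitable rank while the game
on the other tokens goes on. These states make no calls, so no cycle of calls
arises. All arities are at most $h+2$. The initial state is $T_P$ or $T_O$,
according to the player chosen in Lemma~\ref{lem:main}.

To analyze the recursion we use the \emph{cut game}. It is played like the game
of the automaton, but stops at the first claim after the starting position.
Prover wins there iff the claim is true.

\begin{lemma}\label{lem:name}
Let $\rk u=j<\infty$. Prover wins the cut game from $q^\sharp(\vec x,u)$ iff she
wins from $q(\vec x)$ with oracle $Z_{j+1}$. Under a winning strategy, the cut
game can stop only at claims of rank at most~$j$.
\end{lemma}
\begin{proof}
By \eqref{eq:minmax}, $u$ has a successor of rank~$j$, and the claim in
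$\mathrm{Opt}_g(u)$ selected by the owner of $u$ is true iff $\rk ug=j$. When
true, this claim has rank at most~$j$. So at every step Prover can choose a
successor of rank~$j$, and she loses if she does not. While $\rk u=j$, the claim
$R_1(u,x)$ is true iff $x\in Z_{j+1}$, and $R_0(x,u)$ is true iff
$x\notin Z_{j+1}$. When true, these claims also have rank at most~$j$. In all
other respects the two games coincide.
\end{proof}

\begin{lemma}\label{lem:claims}
In the game of the automaton, Refuter wins from every false claim. If $G$ is
finitary, Prover wins from every true claim.
\end{lemma}
\begin{proof}
Let $R_s(y,x)$ be false. We first show that Refuter wins the cut game. By
\eqref{eq:minmax}, he can play in $M_s$ so that the rank of $y$ never decreases
and the rank of $x$ never increases. Then at no time is there a finite $j$ with
$\rk y\le j$ and $\rk x\ge j+s$. Staying in $M_s$ forever loses for Prover. At
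$E_s$, the first disjunct loses by Lemma~\ref{lem:oracle}. In the second,
Refuter picks $R_0(u,u)$ if $\rk u=\infty$. Otherwise he picks $C_s^\sharp$ and
wins by Lemmas~\ref{lem:name} and~\ref{lem:oracle}.

In the full game, Refuter restarts this strategy whenever a claim is reached.
Such a claim is again false. If there are finitely many restarts, he wins by the
last strategy. If there are infinitely many, he wins because $R_0$ and $R_1$ are
unsafe.

Now let $G$ be finitary, and let $R_s(y,x)$ be a true claim of rank~$j$. We use
induction on~$j$. By \eqref{eq:minmax}, Prover can maintain $\rk y\le j$ and
$\rk x\ge j+s$ while in~$M_s$. If $j=0$, she enters $E_s$ at the first step,
picks $C_s^\flat$, and wins by Lemma~\ref{lem:oracle}.

If $j>0$, then $y\in Z_{j-1}\setminus W$. By \eqref{eq:gap}, there is a path
from $y$ to a vertex of rank $j-1$, necessarily of positive length. Prover
moves $u$ along this path, enters $E_s$ with its last edge, and picks the second
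disjunct. The claim $R_0(u,u)$ is true and has rank $j-1$. By
Lemmas~\ref{lem:oracle} and~\ref{lem:name}, she wins the cut game from
$C_s^\sharp$, and it can stop only at true claims of rank less than~$j$. From
all these claims she wins by the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}(a)]
By Lemma~\ref{lem:claims}, $T_O$ accepts only vertices of finite rank, and these
are won by~$O$. If $G$ is finitary, it accepts all vertices of finite rank. By
Lemma~\ref{lem:stages}(c), these are then all the vertices won by~$O$.

Consider $T_P(x)$ with $x\notin W$. Refuter keeps $x$ outside $W$ while the play
is in~$M$. By Lemmas~\ref{lem:oracle} and~\ref{lem:stages}(b), Prover loses from
$C(x)$ with every oracle $Z_j$ when $x\notin W$. As in the proof of
Lemma~\ref{lem:claims}, Refuter therefore wins the cut game. By that lemma, he
wins the full game.

Finally, let $G$ be finitary and $x\in W$. By Lemma~\ref{lem:stages}(c), there
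is a least $j$ with $Z_j\cap\cone(x)\subseteq W$. Every $x'\in W\cap\cone(x)$
satisfies
\[
x'\in Z_j\quad\text{and}\quad Z_j\cap\cone(x')\subseteq W\subseteq Z_{j+1},
\]
so Prover wins from $C(x')$ with oracle~$Z_j$. In $M$ she keeps the first token
inside~$W$. If $j=0$, she enters $E$ at the first step and picks $C^\flat$. If
$j>0$, then by \eqref{eq:gap} she can lead $u$ to a vertex of rank $j-1$, enter
$E$ there, and pick the second disjunct. She wins by Lemmas~\ref{lem:name}
and~\ref{lem:claims}.
\end{proof}

\section{Limits of the transformation}

We show that Theorem~\ref{th:collapse}(a) cannot reach the alternation-free
level, cannot avoid adding registers, and does not extend to all words.

\subsection{Periodic words}

\begin{theorem}\label{th:periodic}
No alternation-free system, with any number of registers, agrees with the
one-register $\Pi_2$ system $\smax$ on all periodic words.
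\end{theorem}

A \emph{cascade} over a finite alphabet consists of a finite set $B$, divided
into layers $B_1,\ldots,B_m$ of type $\mu$ or~$\nu$, and a monotone map
$f_a:\mathcal P(B)\to\mathcal P(B)$ for each letter~$a$. We require that
$f_a(Y)\cap B_l$ depend only on $Y\cap(B_1\cup\cdots\cup B_l)$. On an infinite
word $a_1a_2\ldots$\,, solve the equations $Y_i=f_{a_i}(Y_{i+1})$, $i\in\Nat$,
layer by layer. Take the least solution on a $\mu$-layer and the greatest on a
$\nu$-layer. The \emph{value} of the word is~$Y_1$.

For $u=a_1\cdots a_l$, let $f_u=f_{a_1}\circ\cdots\circ f_{a_l}$. We may treat
non-empty words $u$ as single letters with maps $f_u$, without changing values.
The reason is that a solution is determined, monotonically, by its sets at the
boundaries between these words.

\begin{lemma}\label{lem:cascade}
Consider a cascade with $m$ layers and $|B|\le N$, whose alphabet consists of at
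least $2(N+1)^m$ consecutive integers. There are non-empty words $v,v'$ with
$\max v'=\max v+1$ such that $v^\omega$ and $v'^{\,\omega}$ have the same value.
\end{lemma}
\begin{proof}
We use induction on~$m$. For $m=0$, all values are empty. Let $m>0$ and
$M=2(N+1)^{m-1}$. We may assume that the alphabet is $[(N+1)M]$. We may also
assume that $B_1$ has type~$\mu$, since otherwise we complement all sets and
exchange the types.

Put $g(u)=f_u(\emptyset)\cap B_1$. This set can only grow when $u$ is extended
to the right. The $B_1$-part of the value of an infinite word is the union of
$g(u)$ over its prefixes~$u$. Let $s(j)$ be the maximum of $|g(u)|$ over
$u\in[j]^*$. The $N+2$ numbers
\[
s(0)\le s(M)\le\cdots\le s((N+1)M)
\]
lie between $0$ and~$N$, so $s(j)=s(j+M)$ for some~$j$. Fix $u\in[j]^*$ with
$|g(u)|=s(j)$. By maximality, every infinite word over $[j+M]$ that begins with
$u$ has a value whose $B_1$-part is exactly $g(u)$.

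Define a cascade on $B\setminus B_1$, over the letters $j+1,\ldots,j+M$, by
\[
f'_a(Y)=f_{ua}(Y\cup g(u))\setminus B_1.
\]
On a word $ua_1\,ua_2\ldots$\,, the first layer of the old cascade equals $g(u)$
at the start of every factor $ua_i$. The old value of this word is therefore the
union of $g(u)$ and the new value of $a_1a_2\ldots$\,. Apply the induction
hypothesis to the new cascade, and insert $u$ before each letter of the two
words obtained. This does not change their maxima.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:periodic}]
Let $\tau$ be alternation-free, with $m$ variables and $k$ registers. Fix $n$,
and consider the blocks $\langle a\rangle$ of Example~\ref{ex:max}. Let $B$
consist of the pairs $(V,\theta)$ with
$\theta\in\{\bot,z_0,\ldots,z_{n-1}\}^k$. Divide $B$ into layers by the strongly
connected components of the dependency relation, in a topological order, and
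give type $\mu$ to the components of odd priority. The formulas $\tau(V)$ define
a monotone map on $\mathcal P(B)$ for each letter occurring in the blocks.
Within one component, the game of $\tau$ is a reachability or a safety game. So
the value of a word in this cascade is the set of pairs from which Eve wins at
the first position.

Now regard the $2^n$ blocks as letters. For large $n$ we have
$2^n\ge2(m(n+1)^k+1)^m$. Lemma~\ref{lem:cascade} then gives two periodic words
that $\tau$ does not distinguish and whose greatest blocks differ by one. By
Example~\ref{ex:max}, exactly one of them is in $L(\smax)$.
\end{proof}

On infinite trees, a property that is both $\Sigma_2$ and $\Pi_2$ is
alternation-free~\cite{Rab70,AN92}. The analogous statement for data words is
false.

\begin{corollary}
Over all data words, some language is definable by a $\Sigma_2$ system and by a
$\Pi_2$ system, but not by an alternation-free system.
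\end{corollary}
\begin{proof}
Let $\pi$ say that the first value occurs again, and that equal values are
always followed by equal values. In freeze LTL this is
\[
\Down_1\X\mathsf F\Up_1\;\land\;
\mathsf G\,\Down_1\X\Down_2\mathsf G(\neg\Up_1\lor\X\Up_2),
\]
and unfolding $\mathsf F$ and $\mathsf G$ gives an alternation-free system. Its
models have periodic data and so are narrow. By Theorem~\ref{th:collapse},
$L(\pi)\cap L(\smax)$ is both $\Sigma_2$ and~$\Pi_2$. All the words in the proof
of Theorem~\ref{th:periodic} satisfy~$\pi$, so this language is not
alternation-free.
\end{proof}

\begin{proposition}
For every $k\ge1$, there is a B\"uchi RA with $k$ registers with which no
$k$-register $\Sigma_2$ system agrees on all ultimately periodic words.
\end{proposition}
\begin{proof}
Let $L_m$ consist of the infinite words over $[m]\cup\{\#\}$ for which there are
$i_1,\ldots,i_l\in[m]$ such that each of the factors
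$i_1i_2,\ldots,i_{l-1}i_l,i_li_1$ occurs infinitely often. Michel proved that
every nondeterministic B\"uchi automaton for the complement of $L_m$ has at
least $m!$ states (see~\cite{Lod99}).

Let $m=n^k$. Encode each element of $[m]$ by $k$ positions with values from a
fixed set of size~$n$, and encode $\#$ by $k$ positions $(\{q\},\bot)$. One
$k$-register B\"uchi RA recognizes $L_m$ on such encodings for all~$n$. It
stores some letter of $[m]$, and then repeatedly chooses a later occurrence of
the stored letter that is followed by a letter of~$[m]$, stores the latter, and
visits priority~$2$.

Suppose that a $k$-register $\Sigma_2$ system agrees with this RA on ultimately
periodic words. Its dual yields an alternating B\"uchi automaton over
$[m]\cup\{\#\}$ with $O(n^k)=O(m)$ states. A state consists of a variable, an
assignment, and a flag for having seen priority $2$ in the last $k$ positions.
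An alternating B\"uchi automaton with $N$ states has a nondeterministic
equivalent with $2^{O(N)}$ states~\cite{MH84}. As $\omega$-regular languages are
determined by their ultimately periodic words, we obtain an automaton with
$2^{O(m)}$ states for the complement of~$L_m$. This is impossible for large~$n$.
\end{proof}

\subsection{Words with a growing number of values}

For $f:\Nat\to\Nat$, call a word \emph{$f$-slow} if, for all but finitely
many~$t$, its first $t$ positions carry at most $f(t)$ distinct values.

\begin{theorem}\label{th:strict}
Let $f$ tend to infinity.
\begin{enumerate}
\item[(a)] For every $n\ge2$, there is a one-register $\Pi_n$ system with which
no $\Sigma_n$ system agrees on all $f$-slow words. The same holds with $\Pi_n$
and $\Sigma_n$ exchanged.
\item[(b)] There is a one-register B\"uchi RA with which no alternation-free
system agrees on all $f$-slow words.
\end{enumerate}
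\end{theorem}
\begin{proof}
Let $J$ be a set of $n$ consecutive non-negative priorities with even maximum.
Number the nodes of the infinite binary tree so that the root is $1$ and the
children of $m$ are $2m$ and $2m+1$. A \emph{game tree} $T$ labels each node
with an operator $o\in\{\lor,\land\}$ and a priority $j\in J$. Eve moves at
$\lor$ and Adam at~$\land$.

Take distinct values $z_0,z_1,z_2,\ldots$ with $z_1=\bot$. Choose positions
$t_m>m$ such that $t_{m+1}\ge t_m+3$, and $f(t)\ge2m+2$ for all $t\ge t_m$. The
word $w_T$ carries $z_m,z_{2m},z_{2m+1}$ at the positions $t_m,t_m+1,t_m+2$, and
$z_0$ at all other positions. The proposition $p_{o,j}$ holds exactly at the
positions $t_m$ for which $m$ is labeled $(o,j)$. Every $w_T$ is $f$-slow. Let
$\sigma$ be the system
\begin{align*}
V_0&=(\neg\Up_1\land\X V_0)\lor
 \textstyle\bigvee_{o,j}(\Up_1\land p_{o,j}\land\X V_{o,j}),\\
V_{o,j}&=(\Down_1\X V_0)\mathbin{o}(\X V'),\qquad V'=\Down_1\X V_0,
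\end{align*}
where $V_{o,j}$ has priority~$j$, and $V_0,V'$ have priority $\min J$. With
$z_m$ in its register, the system waits for position $t_m$ and then lets the
owner of $m$ store the value of a child. Hence $w_T\in L(\sigma)$ iff Eve
wins~$T$.

(a) If a $\Sigma_n$ system agreed with $\sigma$ on $f$-slow words, its dual
$\tau$ would hold on $w_T$ iff Eve loses~$T$. After a shift by an even number,
the priorities of $\tau$ lie in~$J$. Unfold $G(\tau,w)$ from its initial vertex
into a game tree $T(w)$, giving the sinks priorities in $J$ of the appropriate
parity. The label of node $m$ in $T(w)$ depends only on the first $m$ positions
of~$w$. Since $t_m>m$, the first $m$ positions of $w_T$ depend only on the
labels of the nodes smaller than~$m$. By recursion on~$m$, there is thus a tree
with $T=T(w_T)$. Now $\tau$ holds on $w_T$ iff Eve wins~$T$, a contradiction.
The second statement follows by duality.

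(b) Take $J=\{1,2\}$ and allow only $o=\lor$. Then $\sigma$ is a B\"uchi RA, and
$w_T\in L(\sigma)$ iff some branch of $T$ sees priority $2$ infinitely often.
This set of trees is not Borel. Indeed, the set of trees $S\subseteq\Nat^*$ with
an infinite branch is not Borel~\cite[Sect.~27.A]{Kec95}. It reduces
continuously to our set by giving priority $2$ exactly to the nodes with
addresses $0^{i_1}1\cdots0^{i_l}1$ for $i_1\cdots i_l\in S$.

On the other hand, for an alternation-free system and any triple
$(\psi,i,\theta)$, the set of $T$ such that Eve wins from this triple on $w_T$
is Borel. This follows by induction on the components of the dependency
relation. In a component of odd priority, by K\"onig's lemma, Eve wins iff for
some $l$ she can force, within $l$ moves, a true literal or a winning triple of
a lower component. This is a countable union of Borel conditions. The case of
even priority is dual.
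\end{proof}

\section{Conclusion}

We determined the alternation hierarchy of guarded future-time $\mu$-calculus
with the freeze quantifier on three classes of infinite data words. For
fixed~$c$, it collapses to the alternation-free level on $c$-narrow words. On
narrow words, it collapses to the B\"uchi level but not to the alternation-free
level. The same holds on words of finite tree-width and on periodic words. On
arbitrary words it is strict. The last result also shows that the dependencies
between variables allowed in~\cite{TOSS24} cannot be avoided if all B\"uchi RA
are to be captured.

The system $\smax$ makes use of conjunction between variables. We leave open
whether every B\"uchi RA agrees with some alternation-free system on all narrow
words. It also remains open whether the number of registers in
Theorem~\ref{th:collapse}(a) can be made independent of the number of
priorities.

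\end{document}
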